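# Viscosity Iterative Algorithms and Perturbation Resilience for Tame Nonconvex Split Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the perturbed viscosity algorithm for the split common fixed point problem in Euclidean spaces, when the two operators are projections onto closed sets that need not be convex. The sets are semialgebraic or, more generally, definable in a polynomially bounded o-minimal structure. No smoothness, transversality or constraint qualification is assumed. For vanishing nonsummable viscosity parameters and summable errors, we prove that every bounded orbit with a cluster point in the solution set asymptotically follows a projected dynamical system on that set. If the viscosity mapping is the gradient of a definable $C^1$ function, all cluster points of such an orbit solve a variational inequality. This inequality is the usual one for convex data and at generic points of the solution set. After almost any constant shift of that mapping, the whole orbit converges. The hypothesis on the orbit holds if the solution set is compact and the initial distance to it, the viscosity parameters and the errors are small.

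**Keywords:** viscosity iterative algorithm; split feasibility problem; nonconvex sets; bounded perturbation resilience; projected dynamical system; variational inequality

**MSC:** 47J25; 49J52; 90C26; 14P10

## 1. Introduction

Let $A:\mathbb R^m\to\mathbb R^{m'}$ be a nonzero linear operator and $L=\|A^*A\|$. Given mappings $U$ and $T$, the *split common fixed point problem* asks for a point
$$x^*\in Fix(U)\quad\text{with}\quad Ax^*\in Fix(T).$$
If $U$ and $T$ select nearest points in closed sets $C$ and $Q$, this is the *split feasibility problem*, with solution set $S=C\cap A^{-1}Q$.

Censor and Elfving [1] introduced the convex problem in 1994. Byrne [2] gave the CQ algorithm in 2002, and Censor and Segal [3] passed to fixed point sets. Duan, Zheng and Zhao [4] combined this work with viscosity approximation [5,6] and bounded perturbations [7] in the algorithm
$$\begin{cases}y_n=x_n+\beta_n\nu_n,\\ x_{n+1}=\alpha_nh(y_n+e_n)+(1-\alpha_n)U\big(y_n-\tau_nA^*(I-T)Ay_n+e_n\big).\end{cases}\tag{1}$$
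Their theorem concerns averaged $U,T$ in Hilbert spaces, a contraction $h$ and summable perturbations. It asks of $\{\alpha_n\}$ only that $\alpha_n\to0$ and $\sum\alpha_n=\infty$. It gives convergence to the point $x^*\in S$ with
$$\langle (I-h)x^*,x-x^*\rangle\ge0,\quad\forall x\in S.\tag{2}$$
Thus the feasibility steps hold the orbit near $S$, the nonsummable term steers it, and the summable terms do no harm. The argument, like later resilience results [8], uses that feasibility steps do not increase the distance to a solution. This fails for sparsity, rank and magnitude constraints, whose projections are not even continuous.

For nonconvex semialgebraic sets, convergence of CQ-type methods has been obtained from the Kurdyka–Łojasiewicz inequality [9–11]. Those proofs use the descent of a merit function, which the perturbations in (1) destroy. For unperturbed alternating projections, Drusvyatskiy, Ioffe and Lewis [12] proved local subsequential convergence, and Noll and Rondepierre [13] proved local convergence under Hölder regularity. Reducing a perturbed dynamics to its set of equilibria is classical when that set is a smooth manifold attracting at a linear rate [14]. Here $S$ may be singular and the constraints tangent, so that theory does not apply.

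In this paper, we show that the steering mechanism survives for all closed sets definable in a polynomially bounded o-minimal structure.

- Near a solution, perturbations are amplified by at most a factor $1+\varepsilon$ (Theorem 2).
- Under vanishing nonsummable steering, a bounded orbit with a cluster point in $S$ asymptotically moves along $S$ by the *orthogonal* projection of the steering direction (Theorem 3). This is the main result.
- If such an orbit is steered by subgradients of a definable objective, its cluster points are stationary, and for almost every linear tilt of the objective it converges (Theorem 4).

Theorem 5 applies these results to (1), with the parameter ranges that [4] uses for projections.

The proofs replace the squared distance by a family of potentials (Theorem 1). The stratification behind them is a variant of the Lipschitz stratifications of Mostowski, Parusiński, and Nguyen and Valette [15–17]; we prove the version we need. Projections onto strata were used to study subgradient sequences in [18,19]. The passage from limit curves to cluster points follows the differential inclusion method [20,21].

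## 2. Preliminaries

Fix a polynomially bounded o-minimal structure on the real field, such as the semialgebraic or the globally subanalytic sets. *Definable* refers to this structure. We use $C^r$ cell decomposition, definable choice and dimension theory, including $\dim(\overline Z\setminus Z)<\dim Z$, without comment [22]. We write $\partial$ for the Clarke subdifferential. Both $a\lesssim b$ and $a=O(b)$ mean a bound whose constant does not depend on the points involved.

**Proposition 1.**

(i) [23] *For a definable $g:\mathbb R^{k-1}\times\mathbb R\to\mathbb R$, finitely many definable sets cover $\mathbb R^k$, on each of which $u_k\ne\theta(u')$ and $g(u',u_k)=a(u')|u_k-\theta(u')|^\gamma w(u)$. Here $a,\theta$ are definable, $\gamma$ is constant and $\frac12<w<\frac32$.*

(ii) [24] *Every bounded definable set is a finite disjoint union of sets each of which, in suitable orthonormal coordinates, is the graph of a Lipschitz definable map over an open subset of some $\mathbb R^k$.*

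(iii) [25] *Every bounded definable set is a finite union of images of cubes $(0,1)^k$ under definable $C^1$ maps with bounded derivative.*

(iv) [26] *For a locally Lipschitz definable $\psi$, there is a finite partition of $\mathbb R^m$ into definable $C^1$ manifolds $M$ such that $\psi|_M$ is $C^1$ and $\langle v,\xi\rangle=d(\psi|_M)(x)\xi$ for $x\in M$, $v\in\partial\psi(x)$ and $\xi\in T_xM$.*

Put
$$\ell(s)=\log\frac1s,\qquad \varphi(s)=\int_0^s t\ell(t)\,dt=\frac{s^2}2\Big(\ell(s)+\frac12\Big),\qquad E(w)=\ell(|w|)\,w,\quad E(0)=0,$$
where $w$ is a scalar or a vector. The function $\varphi$ is increasing and convex on $[0,1/e]$. We have
$$|E(w)-\ell(\sigma)w|\le\sigma/e\ \text{ if }|w|\le\sigma,\qquad\text{hence}\qquad E(a+b)=E(a)+E(b)+O(|a|+|b|).\tag{3}$$

**Lemma 1.** *Let $O\subset\mathbb R^k$ be nonempty, open and definable.*

(a) *For a definable $g:O\to\mathbb R$, there is a closed definable $Z\supset\partial O$ with $\dim Z<k$ such that $g$ is $C^1$ on $O\setminus Z$, and $|\partial_lg(u)|\lesssim|g(u)|/\rho$ whenever $u\in O$ and the coordinate segment $\{u+t\mathbf e_l:|t|<\rho\}$ misses $Z$.*

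(b) *Given finitely many definable functions $g(u,t)$ on $O\times(0,1)$, there is a nonempty open set $O'\times(0,t_0)$ on which they are $C^1$ and $|\nabla_ug|\lesssim|g|$.*

**Proof.** (a) Fix $l$, extend $g$ by zero, and apply Proposition 1(i) in the variable $u_l$. Take a cell decomposition compatible with $O$ and the resulting sets, such that on each open cell $g$ is $C^2$ and $\partial_l^2g$ has constant sign. Let $Z_l$ be the union of the other cells.

A segment missing $Z_l$ lies in one open cell, so $|u_l-\theta|\ge\rho$. Hence $|g(u+t\mathbf e_l)|\lesssim|g(u)|$ for $|t|\le\rho/2$. Since $g$ is convex or concave on the segment, the estimate follows. Take $Z=\bigcup Z_l$.

(b) Apply (a) in $\mathbb R^{k+1}$, with one set $Z$ for all the functions. The closure of $Z\cap\{t>0\}$ meets $\{t=0\}$ in dimension less than $k$. So some box $O''\times(0,t_0)$ in $O\times(0,1)$ misses $Z$. Let $O'$ be a smaller concentric box. □

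**Definition 1.** *A function $g$ on a definable manifold is* regular *if it is definable, $C^1$, and its sign ($+$, $-$ or $0$) is locally constant. We then put $\Lambda_g=\log|g|$ where $g\neq0$, and $\Lambda_g=0$ elsewhere.*

The differential $d\Lambda_g$ is definable, although $\Lambda_g$ need not be.

**Lemma 2.** *Let $\mathcal G$ be a finite family of regular functions on a definable $C^1$ manifold $M$. There is $K$ such that every $x\in M$ admits $\xi\in T_xM$ with $|d\Lambda_g(x)\xi+\Lambda_g(x)|\le K$ for all $g\in\mathcal G$.*

**Proof.** Write $\Lambda=(\Lambda_g)_{g\in\mathcal G}$. We must bound the distance from $\Lambda(x)$ to the range of $d\Lambda(x)$. By duality, it suffices to bound $H(a,x)=\langle a,\Lambda(x)\rangle$ on the definable set
$$\{(a,x):x\in M,\ |a|\le1,\ a\perp d\Lambda(x)(T_xM)\}.$$
Along a $C^1$ path in this set, $H'=\langle a',\Lambda(x)\rangle$. Decompose the set into $C^1$ cells, with the coordinates of $a$ first. In a cell, $H$ is constant on each fiber over $a$, because the fibers are connected.

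Each cell has a definable $C^1$ section $x(a)$ over its projection. Cover the projection by maps $a(u)$ as in Proposition 1(iii). Polynomial boundedness gives $|\Lambda(x(a(u)))|\lesssim1+\ell(\sigma)$, where $\sigma$ is the distance from $u$ to the boundary of the cube. The gradient of $u\mapsto H(a(u),x(a(u)))$ obeys the same bound. Integrating along segments from the center of the cube shows that $H$ is bounded. □

**Lemma 3.** *Let $B\subset\mathbb R^m$ be a closed ball of diameter at most $1$, and let finitely many definable functions $g_i$ on $B$ be given. There is a partition of $B$ into definable $C^3$ manifolds $M_1,\dots,M_N$, called strata, such that $M_1$ is a point, only $M_N$ has dimension $m$, and each $Y_j=M_1\cup\dots\cup M_j$ is closed. Each $M_j$ carries a finite family $\mathcal G_j$ of regular functions that includes the restrictions of the $g_i$. With*
$$d_j=\operatorname{dist}(\cdot,Y_j),\qquad |\xi|_x=|\xi|+\sum_{g\in\mathcal G_j}|d\Lambda_g(x)\xi|\quad(x\in M_j,\ \xi\in T_xM_j),$$
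*the following hold.*

(S1) *Each $M_j$ is a point or, in suitable orthonormal coordinates, the graph of a Lipschitz $C^3$ map $F$ on an open set $O$. In the latter case the entries of $DF$ and $D^2F$ belong to $\mathcal G_j$, and $d_{j-1}(u,F(u))\lesssim\operatorname{dist}(u,\partial O)$.*

(S2) *$|\xi|_x\lesssim|\xi|/d_{j-1}(x)$ for $x\in M_j$, $j>1$.*

(S3) *If $i<j$, $y\in M_i$, $x\in M_j$ and $\zeta\in T_yM_i$, there is $\xi\in T_xM_j$ with $|\xi|_x+|\xi-\zeta|/|x-y|\lesssim|\zeta|_y$.*

**Proof.** We remove the strata from $B$ in reverse order. Suppose the remainder $Y$ is compact and has dimension $k\ge1$. Decompose it by Proposition 1(ii); at the start, use $\operatorname{int}B$ as the only $m$-dimensional piece. Let $\Gamma$ be a $k$-dimensional piece, parametrized by $\Phi(u)=(u,F(u))$, $u\in O$. We may repeatedly delete from $O$ closed definable sets of dimension less than $k$. So we may assume that $F$ is $C^3$ and that $\Gamma$ is open in $Y$.

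Let $M'$ be a stratum already removed. For $u\in O$ and $x\in M'$, define a norm on $\mathbb R^k$ by
$$n_{u,x}(w)=\min_{\xi\in T_xM'}\Big\{|\xi|_x+\frac{|\xi-D\Phi(u)w|}{|x-\Phi(u)|}\Big\}\ge|w|.$$
For a $C^1$ map $X$ into $M'$, call the functions $g\circ X$ ($g$ in the family of $M'$) and the coordinates of $X-\Phi$ its *associated functions*. The choice $\xi=DX(u)w$ shows that
$$|df(u)w|\le K|f(u)|\text{ for all associated }f\quad\Longrightarrow\quad n_{u,X(u)}(w)\lesssim|w|+K,\tag{4}$$
with a constant independent of $X$.

We claim that $\sup_x\max_{|w|\le1}n_{u,x}(w)$ is finite off a set of dimension less than $k$. Otherwise, for $u$ in an open set and $0<t<1$, we can definably choose $X(u,t)$ for which the maximum exceeds $1/t$. This contradicts (4) and Lemma 1(b). Delete the closure of the exceptional set.

For each remaining $u$, the union $\Xi_u$ of the dual unit balls of the norms $n_{u,x}$ is bounded and spans $\mathbb R^k$. As in Auerbach's lemma, choose $\mu_1,\dots,\mu_k\in\Xi_u$ whose determinant is at least half the supremum. Let $\mu_l$ belong to the dual ball of the point $X_l(u)$, all choices being definable. By Cramer's rule, each element of $\Xi_u$ is a combination of the $\mu_l$ with coefficients in $[-2,2]$. Hence
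$$n_{u,x}(w)\le2\sum_{l=1}^kn_{u,X_l(u)}(w),\quad\forall x\in M'.\tag{5}$$

Let the family of $\Gamma$ consist of the $g_i$, the entries of $DF$ and $D^2F$, and the functions associated with all the maps $X_l$, for all $M'$. Delete a further set so that these functions are regular, the $X_l$ are $C^1$, and the sets $Z$ of Lemma 1(a) are avoided. What remains is the next stratum.

Property (S3) follows from (4) and (5). The map $\Phi$ extends to a Lipschitz map sending $\partial O$ into the new remainder, which gives (S1). Then Lemma 1(a) gives (S2). Once all $k$-dimensional pieces have been treated, the dimension of the remainder drops. A finite remainder is removed one point at a time, and these points satisfy (S2) and (S3) trivially. □

**Definition 2.** *A vector $\xi\in T_xM_j$ is* $K$-Euler *if $|\xi|\le K$ and*
$$|dg(x)\xi-E(g(x))|\le K|g(x)|,\quad\forall g\in\mathcal G_j.$$

The last inequality is that of Lemma 2. The $K$-Euler vectors at $x$ form a convex set, and two of them differ by $O(K)$ in the norm $|\cdot|_x$. Adding a vector of norm $|\cdot|_x\le K'$ gives a $(K+K')$-Euler vector.

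**Lemma 4.** *If $i<j$, $y\in M_i$, $x\in M_j$ and $\zeta$ is $K$-Euler at $y$, there is an $O(1)$-Euler vector $\xi$ at $x$ with*
$$\xi=\zeta+E(x-y)+O(|x-y|).$$
*The constants depend only on $K$ and the stratification.*

**Proof.** Partition $M_j\times M_i$ into $C^1$ cells on which the members of $\mathcal G_j$ and $\mathcal G_i$, and the coordinates of $y$ and of $x-y$, have constant signs. Apply Lemma 2 to these functions on each cell. By (3), we obtain $O(1)$-Euler vectors $\xi^0$ at $x$ and $\zeta^0$ at $y$ with $\xi^0-\zeta^0=E(x-y)+O(|x-y|)$. Since $|\zeta-\zeta^0|_y\lesssim1$, we may transfer $\zeta-\zeta^0$ to $x$ by (S3) and add the result to $\xi^0$. □

## 3. The Main Results

We first construct the potentials. The freedom to prescribe their gradient in (c) is what will determine the motion along $S$.

**Theorem 1.** *Let $g_i:\mathbb R^m\to\mathbb R$ be finitely many locally Lipschitz definable functions, and let $B$ be a closed ball. There is a finite partition of $B$ into definable $C^3$ strata, on which the signs of the $g_i$ are locally constant, with the following property. For every stratum $M$, $p\in M$, $\eta\in T_pM$ and $\varepsilon>0$, there is a $C^1$ function $V$ near $B$ such that:*

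(a) *$|\langle\nabla V(x),v\rangle-E(g_i(x))|\lesssim|g_i(x)|$ for all $i$, $x\in\operatorname{int}B$ and $v\in\partial g_i(x)$;*

(b) *$|\nabla V(x)-\nabla V(y)|\le(1+\varepsilon)|x-y|\,\ell(|x-y|)$ for $x,y\in B$ with $|x-y|$ small;*

(c) *$\nabla V(p)=\eta$ and, if $M=\{p\}$, then $V(x)=\varphi(|x-p|)+O(|x-p|^2)$.*

**Proof.** The substitution $V\mapsto\lambda^{-2}V(\lambda\,\cdot)$ lets us assume that $B$ has radius $1/20$. Let $\Omega$ be the concentric open ball of radius $1/10$, and take the strata of Lemma 3. For $j=1,\dots,N-1$, we construct $V\in C^1(\Omega)\cap C^2(\Omega\setminus Y_j)$ with two properties.

(H1) Each $z\in\Omega$ admits $y\in Y_j$ with $|z-y|\lesssim d_j(z)$ and an $O(1)$-Euler vector $\zeta$ at $y$ such that $\nabla V(z)=\zeta+E(z-y)+O(|z-y|)$.

(H2) $\|\nabla^2V\|\le\kappa\,\ell(d_j)+O(1)$ off $Y_j$, where $\kappa\ge1$ is as close to $1$ as we wish.

For $j=1$, take $V=\varphi(d_1)$. Now let $V$ satisfy (H1) and (H2) for $Y=Y_{j-1}$. Write $d=d_{j-1}$, and let $P=P(x)$ be the orthogonal projector onto $T_xM_j$.

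**Step 1.** *The gradient near $M_j$.* Let $x\in M_j$ and $z\in\Omega$ with $|z-x|\le d(x)/2$. By (H1), Lemma 4 and (3), there is an $O(1)$-Euler vector $\xi_z$ at $x$ with
$$\nabla V(z)=\xi_z+E(z-x)+O(d(x)).\tag{6}$$
Taking $z=x$ and using (S2), we find that
$$\xi:=P\nabla V(x)\ \text{ is $O(1)$-Euler},\qquad \nabla V(x)-\xi=O(d(x)).\tag{7}$$
This step is also valid for $j=N$.

**Step 2.** *The projection onto $M_j$.* Put $s=\operatorname{dist}(\cdot,M_j)$ and consider the tube $\{z\in\Omega:s<cd\}$, with $c>0$ small. In Steps 2–4, the constants in $O(\cdot)$ and $\lesssim$ do not depend on $c$, while $K_c$ may.

By (S1) and (S2), $\|D^2F\|\lesssim1/d$ and $\|D^3F\|\lesssim1/d^2$. After dilation by $1/d$, the stratum is therefore locally a graph over a ball of fixed radius with bounded $C^3$ norm. So, for small $c$, the nearest point map $\pi$ onto $M_j$ is well defined and $C^2$ on the tube. Write $x=\pi(z)$ and $J=D\pi(z)$. The numbers $d(x)$ and $d(z)$ differ by at most a factor $2$.

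The matrix $P$ is a smooth function of $DF$; extend it as a function of the base coordinate $u$. Definition 2, applied to the entries of $DF$ and $D^2F$, bounds their derivatives along $\xi$ by $O(1)$ and $O(\ell(d)/d)$. Thus
$$\|DP\|\lesssim\frac1d,\quad\|D^2P\|\lesssim\frac1{d^2},\quad\|DP[\xi]\|\lesssim1,\quad\|D^2P[\xi,\cdot]\|\lesssim\frac{\ell(d)}d.\tag{8}$$
Differentiating $P(x)(z-x)=0$ gives $(I-R)J=P$, where $Rw=DP[w](z-x)$. Hence
$$J=P+O(c),\qquad J\nabla V(x)=J\xi=\xi+O(s).\tag{9}$$
Differentiating again, in a fixed direction $a$, gives
$$(I-R)\,DJ[a]=DP[Ja]+\dot RJ,\qquad \dot Rw=D^2P[Ja,w](z-x)+DP[w](a-Ja).$$
By (8) and (9), $\|DJ\|\lesssim1/d$ and $\|DJ[\xi]\|\lesssim1+c\ell(d)$. With (7), this yields
$$\|DJ[\nabla V(x)]\|\lesssim1+c\ell(d).\tag{10}$$
If $M_j$ is a point, all this holds with $P=J=0$.

**Step 3.** *A model on the tube.* Let $G=V\circ\pi+\varphi(s)$. By (9),
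$$\nabla G(z)=\xi+E(z-x)+O(s).\tag{11}$$
Since $\pi$ is the gradient of $(|z|^2-s^2)/2$, the tensor $D^2\pi$ is symmetric in all three indices. Therefore, off $M_j$,
$$\begin{aligned}\nabla^2G&=J\nabla^2V(x)J+DJ[\nabla V(x)]+\ell(s)(I-J)-\nabla s\otimes\nabla s\\&=P\nabla^2V(x)P+\ell(s)(I-P)+O(1+c\ell(s)).\end{aligned}$$
The first two terms of the last line act on orthogonal subspaces, so
$$\|\nabla^2G\|\le(\kappa+O(c))\ell(s)+O(1).\tag{12}$$
Put $H=G-V$. Integrate (6) along the normal segment $[x,z]$, on which the tangent vectors $\xi_z$ contribute nothing. This gives the first of the bounds
$$|H|\lesssim sd,\qquad|\nabla H|\lesssim d+s\ell(s).\tag{13}$$
The second follows from (7), (11) and $|\nabla V(z)-\nabla V(x)|\lesssim s\ell(d)$.

**Step 4.** *Gluing.* Let $\tilde d$ be a regularized distance to $Y$ [27, Ch. VI]. It is smooth off $Y$ and comparable to $d$, with $|\nabla\tilde d|\lesssim1$ and $\|\nabla^2\tilde d\|\lesssim1/d$. Choose a smooth $\theta:\mathbb R\to[0,1]$ with $|\theta'|\le c$ such that $\chi=\theta(\log(s/\tilde d))$ vanishes for $s\ge cd/2$ and equals $1$ for $s\le c'd$, for some $c'>0$. Then $|\nabla\chi|\lesssim c/s$ and $\|\nabla^2\chi\|\le K_c/d^2$.

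Set $\widetilde V=V+\chi H$ on the tube and $\widetilde V=V$ elsewhere. By (13), $\widetilde V$ is $C^1$ and $\widetilde V-V=O(d^2)$, so values and gradients on $Y$ are unchanged. Near $M_j$, we have $\widetilde V=G$.

On the tube, $d_j=s$. The Hessian of $\widetilde V$ is $\chi\nabla^2G+(1-\chi)\nabla^2V$ plus terms supported in $\{s\ge c'd\}$. By (13), those terms are at most $O(c)\ell(s)+K_c$. So (12) gives (H2) with $\kappa+O(c)$ in place of $\kappa$. By (6), (11) and (13),
$$\big|\nabla\widetilde V(z)-\big(\chi\xi+(1-\chi)\xi_z\big)-E(z-x)\big|\le K_cs,$$
which is (H1) with $y=x$. Off the tube, $cd\le d_j\le d$, and both properties are inherited. The induction is complete.

**Step 5.** *Proof of (c) and (a).* If $M=M_1$, then (c) already holds. If $M=M_j$ with $j>1$, modify the function obtained at stage $j-1$, on a compact subset of $\Omega\setminus Y_{j-1}$, so that it equals $\langle\eta,\cdot-p\rangle$ near $p$. A smooth cutoff does this and preserves (H1) and (H2), with the same $\kappa$. Then continue the induction. Step 4 and (11) give (c), because every correction after stage $j$ is $O(|z-p|^2)$.

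By (7) for $j=N$, the final gradient $\nabla V(x)$ is $O(1)$-Euler on the open stratum $M_N$. This is (a) on $M_N$, which has full measure in $B$. Clarke's gradient formula [28, Theorem 2.5.1] and continuity extend (a) to $\operatorname{int}B$.

**Step 6.** *Proof of (b).* By Proposition 1(ii), $Y_{N-1}$ lies in finitely many rotated graphs of Lipschitz functions $\mathbb R^{m-1}\to\mathbb R$. By Fubini's theorem, the mean of $\ell(d_{N-1})$ over any ball of radius $r$ in $\Omega$ is thus at most $\ell(r)+O(1)$.

Let $\sigma=|x-y|$, and let $w$ range over the ball of radius $\varepsilon'\sigma$ about $(x+y)/2$. For almost every $w$, the segment $[x,w]$ meets $Y_{N-1}$ in a null set, which is finite by o-minimality. For these $w$,
$$|\nabla V(w)-\nabla V(x)|\le(\tfrac12+\varepsilon')\sigma\int_0^1\|\nabla^2V(x+t(w-x))\|\,dt.$$
For fixed $t$, the argument ranges over a ball of radius $t\varepsilon'\sigma$. Average over $w$, use (H2), and do the same for $y$. We get
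$$|\nabla V(x)-\nabla V(y)|\le(1+2\varepsilon')\sigma\big(\kappa\ell(\sigma)+K_{\varepsilon'}\big).$$
Taking $\varepsilon'$, $\kappa-1$ and then $\sigma$ small proves (b). □

Adding $|\cdot-p|$ to the list of functions makes $\{p\}$ a stratum. We call the resulting $V$ *centered at $p$*.

From now on, let $g_i\ge0$ be finitely many locally Lipschitz definable functions with common zero set $S\ne\emptyset$, and fix $\delta\in(0,1]$.

**Definition 3.** *A* step *from $x$ is a point*
$$x^+=x-\lambda v,\qquad v\in\partial g_i(x),\quad\lambda\ge0,\quad\lambda|v|^2\le(2-\delta)g_i(x),$$
*for some $i$. An* orbit *with perturbations $a_n$ is a sequence*
$$z_{n+1}=z_n-\lambda_nv_n+a_n,$$
*where $z_n-\lambda_nv_n$ is a step from $z_n$ with index $i_n$. It is* admissible *if, for some $\delta_0>0$ and $q\in\mathbb N$, we have $\lambda_n\ge\delta_0g_{i_n}(z_n)$ for all $n$ and every index occurs among any $q$ consecutive $i_n$.*

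**Lemma 5.** *Let $p\in S$, and let $V$ satisfy (a) and (b) of Theorem 1 near $p$, with $\varepsilon\le\delta/4$. Every step from a point $x$ sufficiently near $p$ satisfies*
$$|x^+-x|\le8|x-p|,\qquad V(x^+)\le V(x)-\lambda g_i(x).$$

**Proof.** Write $g=g_i(x)$ and $\sigma=|x-p|$, so that $g\lesssim\sigma$. If $g=0$, then $x^+=x$. Otherwise, a potential centered at $p$ gives, for small $\sigma$,
$$\tfrac12g\,\ell(\sigma)\le g(\ell(g)-O(1))\le2|v|\sigma\ell(\sigma).$$
Hence $a:=(2-\delta)g/|v|$ satisfies $\lambda|v|\le a\le8\sigma$. Also $g\lesssim a$. By convexity,
$$\varphi(\lambda|v|)\le\frac{\lambda|v|}a\varphi(a)\le\Big(1-\frac\delta2\Big)\lambda g\,(\ell(g)+O(1)).$$
Therefore
$$V(x^+)-V(x)\le-\lambda\langle\nabla V(x),v\rangle+(1+\varepsilon)\varphi(\lambda|v|)\le-\lambda g\Big(\frac\delta4\ell(g)-O(1)\Big),$$
and $\ell(g)\to\infty$ as $x\to p$. □

**Theorem 2.** *For every $p\in S$ and $\varepsilon>0$, there is $r>0$ such that for every orbit and all $k\le n$ with*
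$$\Delta:=|z_k-p|+\sum_{k\le j<n}|a_j|\le r,$$
*we have*
$$|z_n-p|\le(1+\varepsilon)\Delta,\qquad\sum_{k\le j<n}\lambda_jg_{i_j}(z_j)\le1.\tag{14}$$
*In particular, an orbit with summable perturbations converges to any cluster point that it has in $S$. An admissible orbit with $|z_0-p|+\sum|a_n|\le r$ converges to a point of $S$.*

**Proof.** Take $V$ centered at $p$, with a small parameter $\varepsilon'$, and put $R=\varphi^{-1}\circ V$ near $p$. By Theorem 1(c), $R(x)/|x-p|\to1$ as $x\to p$. By Theorem 1(b),
$$|\nabla R|=\frac{|\nabla V|}{R\,\ell(R)}\le1+2\varepsilon'$$
on a small punctured ball about $p$. Lemma 5 then gives $R(z_{j+1})\le R(z_j)+(1+2\varepsilon')|a_j|$. For small $r$, induction keeps all points involved in that ball and proves the first bound. Summing the inequality for $V$ in Lemma 5 proves the second.

The claim on cluster points follows by applying (14) to tails. For an admissible orbit,
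$$\delta_0g_{i_n}(z_n)^2\le\lambda_ng_{i_n}(z_n),\qquad|\lambda_nv_n|^2\le2\lambda_ng_{i_n}(z_n).\tag{15}$$
Under the last hypothesis of the theorem, the orbit is bounded, $z_{n+1}-z_n\to0$ and $g_{i_n}(z_n)\to0$. So every $g_i(z_n)\to0$, and there is a cluster point in $S$. □

**Definition 4.** *A $C^1$ function $W$ near $p\in S$ is a* Fejér function *if $W(x^+)\le W(x)$ for all steps from points near $p$. We put*
$$\mathcal D(p)=\{-\nabla W(p):W\text{ is a Fejér function near }p\}.$$

This is a convex cone depending only on the $g_i$ and $\delta$. Let $T_S(p)$ denote the contingent cone of $S$ at $p$.

**Proposition 2.** *Let $p\in S\cap\operatorname{int}B$ lie in the stratum $M$ of Theorem 1. Then*
$$T_pM\subset\mathcal D(p)\subset T_S(p).$$
*On a dense open subset of $S$, the set $S$ is a manifold and $\mathcal D(p)$ is its tangent space. If the $g_i$ are convex, then $\overline{\mathcal D(p)}=T_S(p)$ at every $p\in S$.*

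**Proof.** Theorem 1(c) and Lemma 5 give the first inclusion. For the second, let $w=-\nabla W(p)$ be a unit vector. Start a cyclic unperturbed orbit at $p+tw$, with $\lambda_n=\delta_0g_{i_n}(z_n)$ and $\delta_0$ small. By Theorem 2, it converges to a point $p_t\in S$ with $|p_t-p|\le t+o(t)$ as $t\downarrow0$. From $W(p_t)\le W(p+tw)$, we get $\langle w,p_t-p\rangle\ge t-o(t)$. Hence $p_t=p+tw+o(t)$.

In any nonempty relatively open subset of $S\cap\operatorname{int}B$, take a point whose stratum has the largest index. Near that point, $S$ coincides with the stratum, which proves the density claim. Finally, if the $g_i$ are convex, then $\frac12|\cdot-x|^2$ is a Fejér function for each $x\in S$. Thus $S-p\subset\mathcal D(p)$. □

**Lemma 6.** *Fix $\delta_0$, $q$, a compact set $\mathcal K$ and $\varepsilon>0$. There is $\rho>0$ such that every admissible orbit with $\operatorname{dist}(z_0,S)\le\rho$ has the following properties.*

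(a) *If $n\ge1$, and $z_j\in\mathcal K$ and $|a_j|\le\rho$ for all $j<n$, then $\operatorname{dist}(z_n,S)\le\varepsilon$.*

(b) *If these conditions hold for all $n$ and $a_n\to0$, then $\operatorname{dist}(z_n,S)\to0$.*

**Proof.** For $p\in S\cap\mathcal K$, let $r_p\le\varepsilon/2$ be a radius from Theorem 2 for the factor $2$. Finitely many open balls $B(p,r_p/2)$ cover $\mathcal K_1=\{x\in\mathcal K:\operatorname{dist}(x,S)\le\rho_1\}$, for some $\rho_1>0$. Let $r$ be the least of these $r_p$.

Suppose $z_k\in\mathcal K_1$ and the next perturbations have norm at most $r/(2N)$. For up to $N$ steps, (14) holds and the orbit stays within $\varepsilon$ of $S$. For large $N$, a full block of $N$ steps contains $q$ consecutive steps, starting at some $j>k$, whose terms in the sum (14) total $O(1/N)$. By (15), $\max_ig_i(z_j)\lesssim N^{-1/2}$. By compactness, $\operatorname{dist}(z_j,S)\le\omega_N$, where $\omega_N\to0$ independently of the orbit.

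Choose $N$ with $\omega_N\le\rho_1$ and put $\rho=\min\{\rho_1,r/(2N)\}$. Restarting at $z_j$ proves (a). In (b), the orbit returns to $\mathcal K_1$ infinitely often, and at late returns $N$ can be taken arbitrarily large. So $\liminf\operatorname{dist}(z_n,S)=0$. Now apply (a) to tails, with arbitrarily small $\varepsilon$. □

We can now determine the effect of nonsummable perturbations. Write $\Pi_D$ for the projection onto the closure of a convex set $D$.

**Theorem 3.** *Let $\{z_n\}$ be a bounded admissible orbit with a cluster point in $S$. Suppose that*
$$a_n=\alpha_nb_n+e_n,\qquad0\le\alpha_n\to0,\quad\sum\alpha_n=\infty,\quad\sup|b_n|<\infty,\quad\sum|e_n|<\infty.$$
*Then $\operatorname{dist}(z_n,S)\to0$ and $z_{n+1}-z_n\to0$.*

*Put $t_n=\sum_{j<n}\alpha_j$, and let $(\bar z(t),\bar b(t))=(z_n,b_n)$ for $t_n\le t<t_{n+1}$. Every sequence $n_k\to\infty$ has a subsequence along which $\bar z(t_{n_k}+\cdot)$ converges locally uniformly to a Lipschitz curve $X:[0,\infty)\to S$ with $X(0)=\lim z_{n_k}$, and $\bar b(t_{n_k}+\cdot)$ converges weak-star in $L^\infty$ to a function $b$. Every such pair satisfies*
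$$X'(t)=\Pi_{\mathcal D(X(t))}\,b(t)\quad\text{for almost every }t.\tag{16}$$

**Proof.** Let $\beta=\sup|b_n|$, and stratify a ball containing the closure of the orbit in its interior.

**Step 1.** *Compactness.* Lemma 6, applied to a tail, gives $\operatorname{dist}(z_n,S)\to0$. Given $\varepsilon>0$, cover the cluster set by finitely many balls $B(p,r_p/2)$, where $r_p\le\varepsilon/4$ is from Theorem 2 for the factor $2$. By (14), there are $\theta>0$ and $n_0$ such that
$$n_0\le k\le n,\quad t_n-t_k\le\theta\quad\Longrightarrow\quad|z_n-z_k|\le\varepsilon.\tag{17}$$
In particular, $z_{n+1}-z_n\to0$. The Arzelà–Ascoli argument and weak-star compactness give a subsequence with limits $X$ and $b$, where $X$ is continuous and takes values in $S$.

**Step 2.** *$X$ is Lipschitz.* Fix $t$ and apply (14) with $p=X(t)$. In the limit, $|X(t+\sigma)-X(t)|\le2\beta\sigma$ for all small $\sigma>0$. A continuous curve with this property at every $t$ is $2\beta$-Lipschitz.

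**Step 3.** *The velocity.* Let $t$ be a Lebesgue point of $b$ at which $X$ is differentiable. Let $W$ be any Fejér function near $p=X(t)$. Given $\mu>0$, we have
$$W(z_{n+1})\le W(z_n)+\langle\nabla W(p),a_n\rangle+\mu|a_n|$$
whenever $z_n$ is near $p$ and $a_n$ is small. For small $\sigma$, sum this over the indices with $t_n-t_{n_k}\in[t,t+\sigma)$, and let $k\to\infty$. We obtain
$$W(X(t+\sigma))-W(p)\le\Big\langle\nabla W(p),\int_t^{t+\sigma}b\Big\rangle+\mu\beta\sigma.$$
Divide by $\sigma$, and let $\sigma\to0$ and then $\mu\to0$. This gives
$$\langle b(t)-X'(t),w\rangle\le0,\quad\forall w\in\mathcal D(p).\tag{18}$$

Let $M$ be the stratum containing $p$. Unless $t$ is isolated in $X^{-1}(M)$, which happens for only countably many $t$, we have $X'(t)\in T_pM$. By Proposition 2, $\pm X'(t)\in\mathcal D(p)$. Hence $\langle b(t)-X'(t),X'(t)\rangle=0$. Together with (18), this characterizes the projection in (16). □

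Equation (16) involves neither the individual step sizes nor the order of the constraints. We next apply it to steering by subgradients of an objective $\psi$, as in superiorization but with nonsummable weights. Put
$$\Sigma_\psi=\{x\in S:\text{some }v\in\partial\psi(x)\text{ has }\langle v,w\rangle\ge0\text{ for all }w\in\mathcal D(x)\}.$$

**Theorem 4.** *Let $\psi$ be locally Lipschitz and definable. Then $\psi$ takes finitely many values on each bounded subset of $\Sigma_\psi$. In the setting of Theorem 3, suppose that $\operatorname{dist}(-b_n,\partial\psi(z_n))\to0$ along the indices with $\alpha_n>0$. Then $\psi(z_n)$ converges and all cluster points lie in $\Sigma_\psi$.*

*Moreover, there is a null set $\mathcal N\subset\mathbb R^m$, depending only on $\psi$ and the $g_i$, such that for $u\notin\mathcal N$ every such orbit for the objective $\psi-\langle u,\cdot\rangle$ converges.*

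**Proof.** **Step 1.** *The stationary set.* Fix a ball $B$. Refine its stratification into connected $C^1$ cells $M'$ satisfying Proposition 1(iv). By Proposition 2, each point of $\Sigma_\psi\cap M'\cap\operatorname{int}B$ is critical for $\psi|_{M'}$. A definable $C^1$ function has finitely many critical values, which proves the first claim.

The definable set
$$\{(x,u):x\in M',\ u-\nabla(\psi|_{M'})(x)\perp T_xM'\}$$
has dimension $m$. Its fiber over $u$ is therefore finite outside a set of dimension less than $m$. Let $\mathcal N$ be the union of these exceptional sets over all cells and a sequence of balls exhausting $\mathbb R^m$. For $u\notin\mathcal N$, bounded subsets of $\Sigma_{\psi-\langle u,\cdot\rangle}$ are finite.

**Step 2.** *Descent along limit curves.* Since $\partial\psi$ is upper semicontinuous with compact convex values, every limit pair satisfies $-b(t)\in\partial\psi(X(t))$ almost everywhere. For almost every $t$, the vector $X'(t)$ is tangent to the cell containing $X(t)$. So Proposition 1(iv) and (16) give
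$$(\psi\circ X)'=-\langle b,X'\rangle=-|X'|^2.$$
Consequently, if $\psi(X(t))\ge\psi(X(0))$ for some $t>0$, then $X$ is constant on $[0,t]$, and $X(0)\in\Sigma_\psi$ by (18).

**Step 3.** *Convergence.* Suppose that $\liminf\psi(z_n)<c<c'<\limsup\psi(z_n)$. By Step 1, we may choose $c$ different from the value of $\psi$ at every cluster point in $\Sigma_\psi$. There are indices $n_k<m_k$ tending to infinity with
$$\psi(z_{n_k})\le c,\qquad\psi(z_n)>c\ \ (n_k<n\le m_k),\qquad\psi(z_{m_k})>c'.$$
By (17), $\liminf(t_{m_k}-t_{n_k})>0$. A limit curve along $\{n_k\}$ thus has $\psi(X(0))=c$ and $\psi(X(t))\ge c$ for small $t$. By Step 2, $X(0)\in\Sigma_\psi$, a contradiction.

So $\psi(z_n)$ converges, and $\psi$ is constant on every limit curve. Step 2 now puts all cluster points in $\Sigma_\psi$. The cluster set is connected, because the orbit is bounded and its increments vanish. For a tilt $u\notin\mathcal N$, it is also finite, and hence a single point. □

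We return to algorithm (1). Let $C$ and $Q$ be closed and definable, with $S=C\cap A^{-1}Q\ne\emptyset$. Let $U$ and $T$ be arbitrary selections of the projections onto them. The cones $\mathcal D$ now refer to
$$g_1(x)=\operatorname{dist}(x,C),\qquad g_2(x)=\operatorname{dist}(Ax,Q).$$

**Theorem 5.** *Let $h=I-\nabla\psi$, where $\psi$ is $C^1$ and definable. Let $\{x_n\}$ be generated by (1), where*

(i) *$\alpha_n\in[0,1]$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

(ii) *$\delta\le\tau_n\le(2-\delta)/L$;*

(iii) *$\mathcal E:=\sum(|\beta_n\nu_n|+|e_n|)<\infty$.*

*Then the following hold.*

(a) *If $\{x_n\}$ is bounded and has a cluster point in $S$, then $\psi(x_n)$ converges, and every cluster point $x^*$ lies in $S$ and satisfies*
$$\langle(I-h)x^*,w\rangle\ge0,\quad\forall w\in\mathcal D(x^*).\tag{19}$$

(b) *For all $u$ outside a null set depending only on $C,Q,A,\psi$, every sequence as in (a), generated with $h+u$ in place of $h$, converges.*

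(c) *If $S$ is compact, there is $\rho>0$ such that the hypothesis of (a) holds whenever $\operatorname{dist}(x_0,S)+\sup\alpha_n+\mathcal E\le\rho$.*

(d) *If $x^*$ is a strict local minimizer of $\psi$ on $S$, there is $\rho>0$ such that $x_n\to x^*$ whenever $|x_0-x^*|+\sup\alpha_n+\mathcal E\le\rho$.*

**Proof.** If $g_2(x)>0$, the function $x'\mapsto|Ax'-TAx|$ is smooth near $x$, majorizes $g_2$ and equals it at $x$. Hence its gradient $v=A^*(I-T)Ax/g_2(x)$ lies in $\partial g_2(x)$, and $|v|^2\le L$. So $x-\tau_nA^*(I-T)Ax$ is a step with $\lambda=\tau_ng_2(x)$. This is trivially true if $g_2(x)=0$. Likewise, $Ux$ is a step with $\lambda=g_1(x)$.

Put $w_n=y_n-\tau_nA^*(I-T)Ay_n+e_n$. Then
$$y_{n+1}=Uw_n+\alpha_nb_n+\beta_{n+1}\nu_{n+1},\qquad b_n=h(y_n+e_n)-Uw_n.$$
Thus $y_0,w_0,y_1,w_1,\dots$ is an admissible orbit, with steering weights $0,\alpha_0,0,\alpha_1,\dots$

In (a), this orbit and $\{b_n\}$ are bounded. By Theorem 3, its increments vanish, so $b_n+\nabla\psi(w_n)\to0$. Theorem 4 gives (a) and (b).

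For (c), let $\mathcal K=\{x:\operatorname{dist}(x,S)\le1\}$. While the orbit stays in $\mathcal K$, the $b_n$ are uniformly bounded. For small $\rho$, Lemma 6(a) with $\varepsilon=1$ keeps it in $\mathcal K$ by induction, and Lemma 6(b) applies.

For (d), add $\psi-\psi(x^*)$ to the functions in Theorem 1 and take $V$ centered at $x^*$. Choose a closed ball $\mathcal K$ about $x^*$ of small radius $r$ such that:

- Lemma 5 holds on $\mathcal K$, and $\mu:=\min\{V(x):r\le|x-x^*|\le2r\}>0$;
- $\langle\nabla V,\nabla\psi\rangle>0$ on $S\cap\mathcal K\setminus\{x^*\}$, which is possible by Theorem 1(a);
- $\Sigma_\psi\cap\mathcal K\subset\{x^*\}$, which is possible by the first claim of Theorem 4.

For small $\rho$, Lemmas 5 and 6 and compactness show that, until it leaves $\mathcal K$, the orbit is uniformly close to $S$ and has uniformly small increments. Let $\mathcal K'=\{x\in\mathcal K:V(x)\ge\mu/3\}$, a compact set that omits $x^*$. If $w_n\in\mathcal K'$, then $w_n$ is close to a point $p\in S\cap\mathcal K'$, and $b_n$ is close to $-\nabla\psi(p)$. The term $\alpha_nb_n$ then does not increase $V$.

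So, from points of $\mathcal K'$, only the summable errors can increase $V$. It follows that $V\le\mu/2+O(\rho)<\mu$ up to and including the first exit from $\mathcal K$. Such an exit is therefore impossible. Lemma 6(b) and part (a) give $x_n\to x^*$. □

**Remark 1.** For convex $C$ and $Q$, Proposition 2 shows that (19) is exactly (2). The mappings $h(x)=\gamma x+u$ are covered; they include Halpern's constant anchor and both choices in the experiments of [4]. For any continuous $h$ and a sequence as in (a), the same proof shows that the limit curves solve $X'=\Pi_{\mathcal D(X)}(h(X)-X)$.

**Remark 2.** There is also a criterion that does not restrict the starting point. Suppose that $\sup\tau_n<1/L$, and that the set-valued maps $P_C(I-\tau A^*(I-P_Q)A)$, $\delta\le\tau<1/L$, have no fixed points outside $S$. Then every bounded sequence in Theorem 5 has a cluster point in $S$.

Indeed, all cluster points lie in $C$. Let $x$ minimize $g_2$ among them. Passing to the limit in (1) gives a cluster point $x'$ that is an image of $x$ under one of these maps. The usual descent inequality
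$$g_2(x')^2\le g_2(x)^2-(1/\tau-L)|x'-x|^2$$
forces $x'=x$, so $x\in S$.

## 4. Examples

Theorem 5 applies when $C$ is a sparsity or rank constraint and $Q$ prescribes the magnitudes of the measurements. It also applies when $A=I$, $C=\mathbb R^{m-1}\times\{0\}$ and $Q$ is the graph of the square of a polynomial. In that case $S$ is an arbitrary nonempty real algebraic subset of $C$, and the two constraints are tangent at every solution.

Two exactly solvable examples, both without errors, explain the form of the conclusions.

**Example 1.** *A contraction $h$ is not enough.* Identify $\mathbb R^2$ with $\mathbb C$. Let $C$ be the unit circle, $Q=\mathbb C$, $A=I$, $h(x)=ix/2$ and $x_0=1$. For $x_n=r_ne^{i\theta_n}$, algorithm (1) reads
$$x_{n+1}=e^{i\theta_n}\big(1-\alpha_n+i\alpha_nr_n/2\big).$$
Thus $r_n\to1$ and $\theta_{n+1}-\theta_n=(\frac12+o(1))\alpha_n$. Every point of the circle is a cluster point, in agreement with the limit equation $X'=iX/2$.

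**Example 2.** *The cone $\mathcal D$ cannot be replaced by $T_S$ at every point.* Let $C$ be the union of the two coordinate axes in $\mathbb R^2$, $Ax=x(2)$, $Q=\{0\}$ and $\tau_n=1/2$. Then $S$ is the horizontal axis. Take $x_0=0$ and $h\equiv u$, with $u(2)>2|u(1)|>0$. By induction, each projection lands on the vertical axis, and
$$x_{n+1}=\alpha_nu+(1-\alpha_n)\big(0,\,x_n(2)/2\big)\longrightarrow0.$$
The vector $u$ is not normal to $S$ at $0$. So, for an open set of anchors, the singular point of $C$ captures the orbit.

## 5. Conclusions

For definable constraints in finite dimensions, the steering mechanism of the viscosity method does not require convexity or a constraint qualification. Near the solution set, small summable perturbations preserve convergence. Vanishing nonsummable ones drive bounded orbits according to the projected equation (16).

The results do not guarantee that an arbitrary orbit approaches $S$, and they do not contain the Hilbert space theorem of [4]. Some tameness is needed, since alternating projections between general closed sets can have a continuum of cluster points in the intersection [29]. We do not know whether Theorem 3 holds in o-minimal structures that are not polynomially bounded, where Lemma 1 fails.
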